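# Reconstructing a protein backbone to high precision in subexponential time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of placing a chain of $n$ atoms in a space of fixed dimension, where short range distances leave at most two positions for every atom and long range distances decide among them. The interval ordering problem was introduced to speed up the exhaustive search for such a placement, but even an optimal ordering can leave exponentially many cases.

We present a deterministic algorithm with running time $2^{O(n\log\log n/\log^{1/8}n)}$. It accepts any number of prescribed long range distances and $O(n\log^{1/4}n)$ distance ranges. It either reports correctly that the data are infeasible, or meets all of them up to $2^{-b}$ times the longest bond, for any given $b\le n^{6/7}$. The algorithm calls the subexponential algorithm for sparse constraint satisfaction from the recent preprints refuting the Exponential Time Hypothesis. Our contribution is a reduction of distance constraints to nearly linearly many bits, independently of the precision. Finally, we show that any subexponential algorithm for the problem refutes that hypothesis, and that reaching $b=O(n)$ would give a subexponential algorithm for PARTITION with numbers of linear length.

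## 1 Introduction

Fix a dimension $K\ge1$, and consider a chain of atoms $1,\dots,n$ in $\mathbb R^K$. A *backbone* specifies the *short range* distances $d(i,j)$ for $i<j\le i+K$. We assume that the distances among any $K+1$ consecutive atoms can be realized in $\mathbb R^K$, and that any $K$ consecutive atoms are then affinely independent. A *conformation* is a placement $p_1,\dots,p_n$ that realizes all short range distances. An atom has at most two positions once its $K$ predecessors are placed. Up to congruence, a conformation is therefore described by a string of $n$ bits.

We are also given a set $E$ of *long range* pairs $\{i,j\}$ with $|i-j|>K$, each with bounds $0\le d^-(i,j)\le d^+(i,j)$. A pair is *exact* if its bounds coincide, and then we write $d(i,j)$ for their value. Otherwise it is *inexact*. The unit of length is such that $d(i,i+1)\le1$ for all $i$, so we may assume that all bounds are at most $n$. The squares of all distances and bounds are rational. A conformation is *feasible* if it respects all bounds.

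**Definition 1. The Backbone Reconstruction Problem (BRP):** Given a backbone, long range pairs with their bounds, and an integer $b\ge1$, either report correctly that no conformation is feasible, or return the bit string of a conformation with

$$d^-(i,j)-2^{-b}\ \le\ \|p_i-p_j\|\ \le\ d^+(i,j)+2^{-b}\qquad\text{for all }\{i,j\}\in E.$$

This is the discretizable molecular distance geometry problem [1, 2], with an explicit tolerance on the long range data.

**Example 1.** Let $K=2$, and take positive integers $w_1,\dots,w_{m-1}$. The atoms are $\alpha_1,\beta_1,\dots,\alpha_m,\beta_m$, in this order. Before rescaling, their short range distances are those of the points $\alpha_i=(\zeta_i,0)$ and $\beta_i=(\zeta_i,1)$, where $|\zeta_{i+1}-\zeta_i|=w_i$. The exact distances $d(\alpha_i,\beta_{i+1})=\sqrt{1+w_i^2}$ turn the chain into a strip of rigid rectangles that can be folded along the rungs $\alpha_i\beta_i$. The further distance $d(\alpha_1,\beta_m)=1$ asks for a folding that brings the last rung onto the first. For the widths $2,3,4,1$ it suffices to fold at the middle rung.

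Dürr, Queyranne, Spieksma, Talla Nobibon and Woeginger [3] treat the long range pairs one at a time. Each pair depends on an interval of bits, and they enumerate the *exposed* bits of that interval, which are those not fixed by earlier pairs. Their interval ordering problem asks for the cheapest order. The next example shows the limit of this approach.

**Example 2.** Suppose that every long range pair joins the first third of the chain to the last third. Whichever pair comes first exposes at least $n/3-K$ bits. Hence every ordering has cost $2^{\Omega(n)}$, however many distances are known.

Our main result, Theorem 4, solves BRP deterministically in time

$$2^{O(n\log\log n/\log^{1/8}n)}$$

in every fixed dimension, provided that $b\le n^{6/7}$ and that $O(n\log^{1/4}n)$ pairs are inexact. The number of exact pairs is unrestricted, and we assume neither genericity nor uniqueness. Throughout, running times omit a factor polynomial in the bit length of the numbers involved.

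The running time remains $2^{o(n)}$ if all long range pairs of atoms must also keep a fixed minimum distance. As a further consequence, Saxe's problem [7] of embedding an $m$-vertex graph on the line is solved exactly in time $2^{o(m)}$, for integer lengths up to $2^{m^{6/7}}$.

These algorithms rest on a theorem from the recent preprints that refute the Exponential Time Hypothesis (ETH) [4, 5, 6]. We state it as Theorem 1 and do not reprove it. On the negative side, we show that a refutation of ETH is necessary for our result, and that a linear number of digits leads to PARTITION.

Section 2 describes the application, earlier work and the tool that we use. Section 3 develops the algorithm. Section 4 contains the complexity results, and Section 5 lists open questions.

## 2 Motivation

Bond lengths and bond angles determine the distances between atoms that are close along a protein chain. Nuclear magnetic resonance adds bounds for some atoms that are close in space. Since an atom has a bounded number of spatial neighbours, there are $O(n)$ such bounds. We refer to [2] for the model and its uses.

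The standard method, Branch-and-Prune [1], explores a binary tree with up to $2^{n-K}$ leaves. The interval method of [3], and the related algorithm of [8], can be much faster when every long range distance singles out one assignment to its interval. An optimal order can now be computed in polynomial time [9, 10]. By Example 2, however, the search itself stays exponential. We know of no earlier algorithm for BRP with a subexponential worst-case bound, even for constant $b$.

A Boolean *constraint satisfaction problem* (CSP) consists of variables and constraints. Each constraint is a Boolean function of a set of variables, called its *scope*. The following result is due to [4, 5]. We use the formulation of Koana, Kumabe and Nederlof [6, Theorem 2.2].

**Theorem 1.** *Consider a Boolean CSP with $N$ variables, in which every scope has size at most $N^{9/10}$ and the sizes of the scopes add up to $O(N)$. Suppose that each constraint can be evaluated in time $N^{O(1)}$. Then satisfiability can be decided deterministically in time $2^{O(N/\sqrt{\log N})}$.*

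We work on a random access machine with logarithmic cost. Our constraints are evaluated by look-up in precomputed tables, and we count the time for building the tables separately.

Theorem 1 gives a subexponential bound only for encodings of size $o(n\sqrt{\log n})$. A direct encoding of BRP compares two $b$-bit positions for every long range pair, and so has size at least $b|E|$. This is too large already for $|E|=n$ and $b=\log n$. We remove both the dependence on $b$ and the dependence on the number of exact pairs.

The first step adapts the notion of an exposed part. We cut the chain into blocks, and measure how much a constraint reveals about one block beyond what earlier constraints have revealed. If the constraints reveal little, they have short certificates and Theorem 1 applies. If the constraints of some block reveal much, then enumerating that block eliminates far more possibilities than it costs. The second step uses the fact that a point in fixed dimension can be confined by new spheres only a bounded number of times.

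Several ingredients come from elsewhere. Branching into subexponentially many sparse instances is the scheme of Impagliazzo, Paturi and Zane [11]. The refutation of ETH has already been applied to Hamiltonicity [6], the traveling salesperson problem [12] and vertex orderings [13]. The last of these papers also guesses some elements and bounds the information exchanged between groups of the others. Algorithm 1 below is a form of point location by sampling [14, 15]. Lemma 4 is the determinant argument used for the eluder dimension [16], Lemma 5 resembles the contraction argument for sparsifying linear codes [17], and Theorem 3 uses barycentric spanners [18].

**Notation.** Logarithms have base 2. We set

$$L=\lceil n^{7/8}\rceil,\qquad k=\lceil n/L\rceil,\qquad t=\lceil\log^{1/8}n\rceil .$$

Thus $k=\Theta(n^{1/8})$ and $n\le kL\le2n$. Hidden constants may depend on the dimension. We assume that $n$ exceeds a suitable constant, since smaller instances can be solved by enumeration.

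## 3 Some subexponential time solvable cases

We first treat systems of blocks that are linked by few bilinear inequalities. Next we allow arbitrarily many exact distances between the blocks. Finally we cut a backbone into blocks.

### 3.1 Few bilinear tests

A *block system* has $k$ blocks. Block $v$ has an explicitly listed set $D_v$ of at most $2^L$ *states*. A *choice* picks one state for each block.

Fix an integer $r$. A *test* $c$ from block $v$ to a different block $u$ is given by two tables $a_c:D_v\to\mathbb Q^r$ and $z_c:D_u\to\mathbb Q^r$. The states $x\in D_v$ and $y\in D_u$ *pass* the test if

$$\langle a_c(x),z_c(y)\rangle\ge0 .$$

A *solution* is a choice that passes all tests. Let $M_v$ be the number of tests from $v$. In this subsection we assume that $\sum_vM_v=O(nt^2)$.

A set $P\subseteq D_v$ *splits* the state $y$, with respect to $c$, if $y$ passes $c$ with some member of $P$ and fails it with another.

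We need the following case of the $\varepsilon$-net theorem [14, 19]. Every finite multiset $H$ of hyperplanes in $\mathbb R^r$ has a subset $R$, of size bounded in terms of $r$, with this property: if the interior of a simplex meets no hyperplane of $R$, then it meets at most half of $H$.

**Lemma 1.** *There is a constant $C=C(r)$ with the following property. Given a test $c$ from $v$ to $u$ and a set $Y\subseteq D_u$, one can partition $D_v$ in time $2^{O(L)}$ into at most $C$ classes, each of which splits at most $|Y|/2$ states of $Y$.*

*Proof.* A state with $z_c(y)=0$ is never split. Let $H$ consist of the hyperplanes $z_c(y)^\perp$ for the other $y\in Y$, and take a box that contains all points $a_c(x)$.

For each subset $R\subseteq H$ of the size given above, cut the box by $R$ and triangulate the cells. This gives a bounded number of simplices. For some $R$, the interior of every simplex meets at most half of $H$. We find such an $R$ by trying all of them, which takes time polynomial in the size of the tables.

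Assign each $x\in D_v$ to a face of one of these simplices that contains $a_c(x)$ in its relative interior. The states assigned to one face form a class.

Suppose that a class splits $y$. On the relative interior of its face, the function $\langle\cdot,z_c(y)\rangle$ takes a negative and a nonnegative value, and hence also a positive value. So $z_c(y)^\perp$ meets the interior of any of our simplices that has this face. This happens for at most $|Y|/2$ states $y$. ∎

For $x\in D_v$ and $y\in D_u$, we define a *dialogue* that examines all tests from $v$ to $u$.

**Algorithm 1** (The dialogue of $x$ and $y$)

1. Set $Y:=D_u$.
2. For each test $c$ from $v$ to $u$, in a fixed order:
   - (a) Compute the partition of Lemma 1 for $c$ and $Y$. Let $P$ be the class of $x$.
   - (b) Record the number of $P$, and one bit that tells whether $P$ splits $y$.
   - (c) If $P$ splits $y$, replace $Y$ by the set of its states that are split by $P$, and return to (a).

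We call a replacement in (c) a *halving*. The set $Y$ always contains $y$, so the dialogue terminates. Let $h_c$ be the number of halvings during test $c$. It plays the role of the exposed length of $c$. The record of the dialogue has $\kappa\sum_c(h_c+1)$ bits, where $\kappa=\lceil\log C\rceil+1$.

**Lemma 2.** *Fix two different blocks $v$ and $u$.*

*(i) One can define when a state $x\in D_v$ accepts a bit string, and when a state $y\in D_u$ does, so that the following holds. If $x$ and $y$ accept a common string, they pass all tests from $v$ to $u$. If they pass these tests, both accept the record of their dialogue.*

*(ii) From $x\in D_v$ and any nonnegative integers $h=(h_c)$, one for each test from $v$ to $u$, one can compute a set $Y_u(x,h)\subseteq D_u$ of size at most $2^{-\sum_ch_c}|D_u|$. If $h$ counts the halvings in an initial part of the dialogue of $x$ and $y$, then $y\in Y_u(x,h)$.*

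*Both computations take time $2^{O(L)}$ when the length of the string and $\sum_c h_c$ are polynomial in $n$.*

*Proof.* (i) The partition in (a) depends only on $c$ and $Y$, and the next set $Y$ depends only on the recorded data. So a string can be replayed as a record without knowing $x$ or $y$. No state accepts the string if it names a class that does not exist, or if it does not end exactly when the last test is finished.

Otherwise, let $P_c$ be the last class named for test $c$. The state $x$ accepts if $x\in P_c$ for every $c$. The state $y$ accepts if, for every $c$, it passes $c$ with all members of $P_c$. The first assertion is now immediate. For the second, the class $P_c$ in the true record contains $x$ and does not split $y$. Since $y$ passes $c$ with $x$, it passes $c$ with all of $P_c$.

(ii) Run the dialogue for $x$, and perform exactly $h_c$ halvings during test $c$. This does not require $y$. Let $Y_u(x,h)$ be the final set. Its size is bounded by Lemma 1. If $h$ comes from an initial part of the dialogue of $x$ and $y$, then this is the set $Y$ reached there, and it contains $y$. ∎

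Put

$$T_v=t(L+M_v),\qquad N=\kappa\sum_v(T_v+M_v).$$

Then $n\le N=O(nt^3)$. A solution is *short* if, for every block $v$, its dialogues from $v$ to the other blocks contain fewer than $T_v$ halvings in total. The records of a short solution have total length at most $N$, whatever the size of the numbers in the tests.

**Lemma 3.** *There is an algorithm with running time $2^{O(n/t)}$ that returns a solution or nothing, and that returns a solution whenever a short solution exists.*

*Proof.* Enumerate all lengths $\ell_{vu}\ge0$ of the records, subject to $\sum_{v\ne u}\ell_{vu}\le N$. There are at most $(N+1)^{k^2}=2^{O(n^{1/4}\log n)}$ possibilities.

Call block $v$ *busy* if $\sum_{u\neq v}(\ell_{vu}+\ell_{uv})>2Nt/k$. At most $k/t$ blocks are busy. Enumerate their states in at most $2^{Lk/t}\le2^{2n/t}$ ways, and check the tests among them directly.

For each ordered pair $(v,u)$ of distinct blocks that are not busy, introduce a string $w_{vu}$ of $\ell_{vu}$ Boolean variables. For each block $v$ that is not busy, introduce one constraint. It requires a state of $v$ that passes all tests with the busy blocks and accepts all the strings $w_{vu}$ and $w_{uv}$, in the appropriate roles of Lemma 2(i).

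If this CSP is satisfied, then the states that witness its constraints, together with those of the busy blocks, form a solution. Conversely, the records of a short solution satisfy one of the enumerated CSPs.

Add unused variables until there are exactly $N$. Every variable lies in at most two scopes. Every scope has size at most $2Nt/k\le N^{9/10}$, because $k=\Theta(n^{1/8})$ and $tN^{1/10}=n^{1/10+o(1)}$. The constraints can be tabulated in time $2^{N^{9/10}+O(L)}$.

Theorem 1 now decides the CSP in time $2^{O(nt^3/\sqrt{\log n})}=2^{O(n/t)}$. Fixing the variables one at a time yields a satisfying assignment, and the witnessing states are found by enumeration. ∎

**Theorem 2.** *For fixed $r$, a block system with $O(nt^2)$ tests can be solved in time $2^{O(n\log t/t)}$.*

*Proof.* We give a recursive procedure. Its input consists of sets of states $D_1,\dots,D_k$ and an integer $\phi\ge0$ with $\prod_v|D_v|\le2^\phi$. Initially $\phi=kL$. Dialogues and shortness always refer to the current sets.

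If some set is empty, the call returns nothing. Otherwise it runs the algorithm of Lemma 3. If that finds no solution, the call considers every block $v$ with $T_v\le\phi$, every $x\in D_v$, and every vector $h$ of $M_v$ nonnegative integers with sum $T_v$. It recurses on

$$D'_v=\{x\},\qquad D'_u=Y_u(x,h)\quad(u\ne v),\qquad\phi'=\phi-T_v .$$

Here $Y_u$ uses the entries of $h$ that belong to tests from $v$ to $u$. By Lemma 2(ii), $\prod_u|D'_u|\le2^{\phi'}$.

Suppose that $(x_1,\dots,x_k)$ is a solution. If it is short, Lemma 3 finds a solution. Otherwise the dialogues from some block $v$ contain at least $T_v$ halvings. Run them one after another, stop after $T_v$ halvings, and let $h$ count the halvings made so far. By Lemma 2(ii), the sets $D'_u$ for $(v,x_v,h)$ still contain the solution. In particular they are nonempty, so $T_v\le\phi$ and this recursive call is made. Correctness follows by induction on $\phi$.

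It remains to count the calls. Write $Q=L+M_v$, so that $T_v=tQ$. The number of branches for block $v$ is at most

$$2^L\binom{T_v+Q}{Q}\le2^L\bigl(e(t+1)\bigr)^Q\le\frac{2^{\gamma T_v}}{2k},\qquad\text{where }\gamma=\frac{\log(4e(t+1))}{t}.$$

Here we used $2k\le2^L$. By induction, a call with parameter $\phi$ generates at most $2^{\gamma\phi+1}$ calls including itself, since

$$1+\sum_{v:\,T_v\le\phi}\frac{2^{\gamma T_v}}{2k}\,2^{\gamma(\phi-T_v)+1}\le1+2^{\gamma\phi}\le2^{\gamma\phi+1}.$$

As $\phi\le2n$, there are $2^{O(n\log t/t)}$ calls. Each is prepared and processed in time $2^{O(n/t)}$. ∎

### 3.2 Arbitrarily many exact distances

A *placed system* consists of sets of states as above, a partition of the atoms into sets $V_1,\dots,V_k$ of size at most $L$, and a point $q_i(x)\in\mathbb Q^K$ of norm at most $n^3$ for every $i\in V_v$ and $x\in D_v$. A choice thus places all atoms.

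The *violation* of a pair $\{i,j\}\in E$ is the distance from $\|q_i-q_j\|^2$ to the interval $[d^-(i,j)^2,d^+(i,j)^2]$. A choice is *$\theta$-good* if no violation exceeds $\theta$.

Fix a rational number $\rho$ with $0<\rho\le n^{-7}$, and let $r=K+2$. For an exact pair $\{i,j\}$ put

$$z_i=(q_i,\ \|q_i\|^2,\ 1),\qquad a_{ji}=(-2q_j,\ 1,\ \|q_j\|^2-d(i,j)^2).$$

Then

$$\|q_i-q_j\|^2-d(i,j)^2=\langle a_{ji},z_i\rangle=\langle a_{ij},z_j\rangle. \tag{1}$$

The vectors $z_j$ and $a_{ji}$ depend only on the state of the block of $j$. Their norms are $O(n^6)$, and hence at most $1/\rho$.

**Lemma 4.** *Let $\theta\in\{\rho,\rho^2\}$. Let $f_1,\dots,f_m$ and $g_1,\dots,g_m$ be vectors in $\mathbb R^r$ of norm at most $1/\rho$, with*

$$|\langle f_j,g_j\rangle|>\theta\quad\text{for all }j,\qquad|\langle f_i,g_j\rangle|\le\rho\theta\quad\text{for all }i<j.$$

*Then $m<11r$.*

*Proof.* Otherwise we may assume that $m=11r$, so that $m+1\le1/\rho$. Let $\mu=\rho^2\theta$ and $A_j=\mu^2I+\sum_{i\le j}f_if_i^{\mathsf T}$. Then

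$$g_j^{\mathsf T}A_{j-1}g_j\le j\rho^2\theta^2\le\rho\theta^2 .$$

The Cauchy–Schwarz inequality gives $\theta^2<(f_j^{\mathsf T}A_{j-1}^{-1}f_j)(g_j^{\mathsf T}A_{j-1}g_j)$. Therefore

$$\frac{\det A_j}{\det A_{j-1}}=1+f_j^{\mathsf T}A_{j-1}^{-1}f_j>\frac1\rho,$$

and $\det(A_m/\mu^2)>\rho^{-m}$. But $\mu\ge\rho^4$, so each eigenvalue of $A_m/\mu^2$ is at most $1+m\rho^{-10}\le\rho^{-11}$. This gives $\det(A_m/\mu^2)\le\rho^{-11r}=\rho^{-m}$, a contradiction. ∎

Write $\lambda=11r$. Consider a block $v$, a state $x\in D_v$, and an atom $i\in V_u$ with $u\ne v$. Let $\operatorname{err}(i,x)$ be the largest violation of an exact pair $\{i,j\}$ with $j\in V_v$, when $v$ is in state $x$ and $u$ is in any state of $D_u$. It is zero if there is no such pair. Define

$$\Gamma(x)=\{i\notin V_v:\operatorname{err}(i,x)>\rho^2\}.$$

The state $x$ is *heavy* if $|\Gamma(x)|>tL$, and *light* otherwise. An atom $i\notin V_v$ is *open* for a set $X\subseteq D_v$ if $\operatorname{err}(i,x)>\rho$ for some $x\in X$.

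**Lemma 5.** *The light states of a block $v$ can be partitioned in time $2^{O(L)}$ into $2^{O(L/t)}$ classes, each of which has at most $t^2L$ open atoms.*

*Proof.* Let $X$ be the set of light states that are not yet in a class. While $X$ has more than $t^2L$ open atoms, do the following. Since $|\Gamma(x)|\le tL$ for all $x\in X$, some open atom $i$ belongs to $\Gamma(x)$ for at most $|X|/t$ states $x\in X$. Remove these states from $X$.

We bound the number of steps. As $i$ is open before the step, there are a state $x\in X$, a state $y$ of the block of $i$, and an exact pair $\{i,j\}$ with $j\in V_v$, such that

$$|\langle a_{ij}(y),z_j(x)\rangle|>\rho .$$

Charge the step to $j$, and associate with it the vectors $f=a_{ij}(y)$ and $g=z_j(x)$. Every state $x'$ that survives the step has $i\notin\Gamma(x')$, so $|\langle f,z_j(x')\rangle|\le\rho^2$. Hence the steps charged to one atom $j$ satisfy the hypothesis of Lemma 4 with $\theta=\rho$. There are thus at most $\lambda L$ steps.

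At least a fraction $(1-1/t)^{\lambda L}\ge4^{-\lambda L/t}$ of the initial set survives. Make the survivors a class, and start again with the remaining light states. Since $|D_v|\le2^L$, none remains after $\lceil L\,4^{\lambda L/t}\rceil$ rounds. ∎

**Lemma 6.** *In time $2^{O(n/t)}$ one can compute a list of restrictions $D'_v\subseteq D_v$ $(v=1,\dots,k)$, each with sets $O_v$ of at most $t^2L$ atoms outside $V_v$, such that:*

*(i) every $\rho^3$-good choice lies in some restriction;*

*(ii) for every choice in a restriction, every exact pair $\{i,j\}$ with $j\in V_v$ and $i\notin V_v\cup O_v$ has violation at most $\rho$.*

*Proof.* We build a search tree that treats block $v$ at level $v$. All notions refer to the current sets of states. A node has two kinds of children.

- For each class $X$ of Lemma 5, a *light child* replaces $D_v$ by $X$ and lets $O_v$ be the set of open atoms of $X$.
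- For each heavy state $x$, a *heavy child* replaces $D_v$ by $\{x\}$ and sets $O_v=\emptyset$. It also deletes from the other blocks all states that, together with $x$, violate some exact pair by more than $\rho^3$.

We discard children with an empty set of states. The list consists of the nodes at which all $k$ blocks have been treated.

A $\rho^3$-good choice always survives in some child, which gives (i). Property (ii) holds for $v$ just after block $v$ is treated. It stays true because the sets of states only shrink.

Now follow a path from the root. At a heavy step with state $x$, each atom $i\in\Gamma(x)$ has a current state $y$ of its block and an exact pair $\{i,j\}$ with

$$|\langle a_{ji}(x),z_i(y)\rangle|>\rho^2 .$$

Charge the step to every such $i$, with $f=a_{ji}(x)$ and $g=z_i(y)$. All later states $y'$ of the block of $i$ satisfy $|\langle f,z_i(y')\rangle|\le\rho^3$. By Lemma 4 with $\theta=\rho^2$, no atom is charged more than $\lambda$ times. Each heavy step charges more than $tL$ atoms, so the path has at most $\lambda n/(tL)$ heavy steps.

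A node at a given level is determined by the levels of its heavy steps, the states chosen there, and the numbers of the classes chosen elsewhere. So each level has at most

$$2^k\cdot(2^L)^{\lambda n/(tL)}\cdot\bigl(2^{O(L/t)}\bigr)^k=2^{O(n/t)}$$

nodes. Each node is processed in time $2^{O(L)}$. ∎

**Theorem 3.** *Consider a placed system with $O(nt^2)$ inexact pairs, and let $0<\rho\le n^{-7}$. In time $2^{O(n\log t/t)}$ one can find a $\rho$-good choice, or report correctly that there is no $\rho^3$-good choice.*

*Proof.* First delete every state that violates a pair within its own block by more than $\rho^3$. Then apply Lemma 6. For each restriction we set up the following tests.

An inexact pair between different blocks gives the two inequalities

$$d^-(i,j)^2-\rho^3\le\|q_i-q_j\|^2\le d^+(i,j)^2+\rho^3 .$$

Each is a test, by the same lifting as in (1).

Next let $i\in O_v$. For each state $x$ of $v$, consider the vectors $a_{ji}(x)$ of the exact pairs $\{i,j\}$ with $j\in V_v$. Among them choose a basis of their span whose parallelepiped has the largest volume, and pad it with zero vectors to a list $f_1(x),\dots,f_r(x)$. By Cramer's rule, every $a_{ji}(x)$ is a combination of this list with coefficients in $[-1,1]$. We impose

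$$-\rho^3\le\langle f_l(x),z_i(y)\rangle\le\rho^3\qquad(l=1,\dots,r),$$

where $y$ is the state of the block of $i$. These are $2r$ tests, because the last coordinate of $z_i$ is 1. They imply that all exact pairs between $i$ and $V_v$ have violation at most $r\rho^3\le\rho$.

Altogether there are at most $2rkt^2L+O(nt^2)=O(nt^2)$ tests. A $\rho^3$-good choice passes them in any restriction that contains it. By Lemma 6(ii), every choice that passes them is $\rho$-good. It remains to apply Theorem 2 to each restriction. ∎

### 3.3 Backbones

The position of an atom depends on all earlier bits, so a backbone is not yet a placed system. We separate the blocks by guessing a coordinate frame at each cut. This is the only step in which $b$ enters the exponent.

We first fix the description of conformations by bits. For $i\ge K$, take a copy $S_i$ of the atoms $i-K+1,\dots,i$ in the hyperplane $\Pi=\mathbb R^{K-1}\times\{0\}$, with atom $i$ at the origin.

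For $i>K$, the possible positions of atom $i$ relative to $S_{i-1}$ are mirror images in $\Pi$. Let $G_i(0)$ be an isometry that maps atom $i$ of $S_i$ to one of these positions, and the other atoms of $S_i$ to their copies in $S_{i-1}$. Let $G_i(1)$ be $G_i(0)$ followed by the reflection in $\Pi$. For $1<i\le K$, let both maps be the translation by the vector from atom $i-1$ to atom $i$ in $S_K$. For $i=1$ let both be the identity.

For $s\in\{0,1\}^n$, let $p_i(s)$ be the image of the origin under $G_1(s_1)\cdots G_i(s_i)$. By induction on $i\ge K$, this product maps $S_i$ to the points $p_{i-K+1}(s),\dots,p_i(s)$. Hence every $p(s)$ is a conformation, and every conformation is congruent to some $p(s)$.

We write isometries as $(K+1)\times(K+1)$ matrices in homogeneous coordinates. Each $G_i$ moves the origin by at most 1, so every product of consecutive factors has entries of absolute value at most $n$. The entries of $G_i$ arise from the data by a bounded number of arithmetic operations and square roots. All these products can therefore be approximated in time polynomial in the input length and the number of digits required.

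Split the chain into consecutive sets $V_1,\dots,V_k$ of at most $L$ atoms, and let $\rho=2^{-2b-1}n^{-7}$. The states of block $v$ will be bit strings indexed by $V_v$, so that a choice is a string $s\in\{0,1\}^n$.

**Lemma 7.** *One can list $2^{O(k(b+\log n))}$ placed systems, in time $2^{O(L)}$ each, such that every $s\in\{0,1\}^n$ is a choice in one of them. Moreover, for every choice $s$ in any of them and all atoms $i,j$,*

$$\|q_i-p_i(s)\|\le\rho^3,\qquad\bigl|\,\|q_i-q_j\|^2-\|p_i(s)-p_j(s)\|^2\,\bigr|\le\rho^3 .$$

*Proof.* Let $\xi=\rho^4$. All estimates on matrices are entrywise. For $x\in\{0,1\}^{V_v}$ and $i\in V_v$, let $P_i(x)$ be the product of the factors $G_j(x_j)$ over the atoms $j\le i$ of $V_v$. Compute a rational matrix $\tilde P_i(x)$ within $\xi$ of it. Write $B_v(x)$ and $\tilde B_v(x)$ for these two matrices when $i$ is the last atom of $V_v$.

Let $A_0=I$. We list one system for each sequence of matrices $A_1,\dots,A_k$ whose entries are multiples of $\xi$ of absolute value at most $n+1$. There are $2^{O(k(b+\log n))}$ such sequences. The set $D_v$ consists of the strings $x$ for which $A_{v-1}\tilde B_v(x)$ is within $n^2\xi$ of $A_v$. The point $q_i(x)$ consists of the first $K$ entries of the last column of $A_{v-1}\tilde P_i(x)$. Its norm is $O(n^2)$, and hence at most $n^3$.

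Given $s$, evaluate each $B_v$ at the bits of $s$ in $V_v$, and let $F_v=B_1\cdots B_v$. If each $A_v$ is obtained by rounding $F_v$, then $A_{v-1}\tilde B_v-A_v=O(n\xi)$. So $s$ is a choice in this system.

Conversely, let $s$ be a choice in any listed system. Then $\Delta_v=A_{v-1}B_v-A_v$ is $O(n^2\xi)$, and

$$F_v-A_v=\sum_{u\le v}\Delta_u\,B_{u+1}\cdots B_v=O(n^4\xi).$$

For $i\in V_v$, the point $p_i(s)$ is read off the last column of $F_{v-1}P_i$. Hence $\|q_i-p_i(s)\|=O(n^5\xi)$. True distances are at most $n$, so the squared distances differ by $O(n^6\xi)$. Both errors are at most $\rho^3$, since $\xi\le\rho^3n^{-7}$. ∎

**Theorem 4.** *For fixed $K$, BRP with any number of exact pairs and $O(n\log^{1/4}n)$ inexact pairs can be solved deterministically in time*

$$2^{O\left(n\log\log n/\log^{1/8}n\;+\;b\,n^{1/8}\right)} .$$

*For $b\le n^{6/7}$ this is $2^{O(n\log\log n/\log^{1/8}n)}$.*

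*Proof.* Apply Theorem 3 to each system of Lemma 7. This takes the stated time.

If $p(s)$ is feasible, then $s$ is a $\rho^3$-good choice in some system, so some choice is returned. If a choice $s$ is returned, then every squared long range distance of $p(s)$ is within $\rho+\rho^3\le2^{-2b}$ of its prescribed interval. Since $|\sqrt\alpha-\sqrt\beta|\le\sqrt{|\alpha-\beta|}$ for $\alpha,\beta\ge0$, every distance is within $2^{-b}$ of its range. ∎

Atoms cannot overlap, and this gives quadratically many lower bounds. They can be handled as well.

**Theorem 5.** *Fix $K$ and a rational $\sigma>0$. Consider BRP with $b\le n^{6/7}$ and $O(n\log^{1/4}n)$ inexact pairs, and add the bounds $\|p_i-p_j\|\ge\sigma$ for all $|i-j|>K$, with the same tolerance. This problem can be solved in time $2^{o(n)}$.*

*Proof.* Let $g=\lceil\log^{1/(4K)}n\rceil$. For the atoms $i=1,g+1,2g+1,\dots$, guess a point $c_i\in\mathbb Z^K$ nearest to their position in a feasible conformation $p(s)$. We have $c_1=0$, and consecutive guesses differ by $O(g)$. So there are $2^{O(n\log g/g)}=2^{o(n)}$ cases. Every other atom $i$ takes as $c_i$ the last guess before it. For the correct guesses, $\|p_i(s)-c_i\|\le g+K$ for all $i$.

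In each system of Lemma 7, keep only the states with $\|q_i-c_i\|\le g+K+1$ for all their atoms. This preserves $s$ for the correct guesses. It also forces every returned conformation to satisfy $\|p_i-c_i\|\le g+K+2$. The new lower bound is therefore needed only for pairs with

$$\|c_i-c_j\|\le2(g+K+2)+\sigma .$$

For the correct guesses, such pairs are at distance $O(g)$ in $p(s)$. Atoms whose indices agree modulo $K+1$ are at least $\sigma$ apart, so a ball of radius $O(g)$ contains $O(g^K)$ atoms. Thus there are $O(ng^K)=O(nt^2)$ such pairs.

Discard the guesses that exceed this bound. For the others, impose the lower bounds on these pairs and continue as in Theorem 4. ∎

## 4 Complexity results

This section shows that a refutation of ETH is necessary for Theorem 4, and identifies an obstacle to much higher precision. Both facts come from one reduction, which also yields an exact algorithm.

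An *embedding on the line* of a graph with edge lengths $w$ is a map $\zeta$ from its vertices to $\mathbb R$ with $|\zeta(u)-\zeta(v)|=w(u,v)$ for all edges. Deciding whether one exists is NP-hard [7].

**Lemma 8.** *Let $H$ be a connected graph with $m\ge2$ vertices and integer lengths between 1 and $W$. One can build in polynomial time an instance of BRP with $K=2$, $n=4m-2$, $b=\lceil2\log W\rceil+4$ and only exact pairs, such that:*

*(i) if $H$ embeds on the line, then some conformation is feasible;*

*(ii) every conformation that meets the data within $2^{-b}$ yields an embedding of $H$ on the line.*

*Proof.* Let $v_1,\dots,v_{2m-1}$ be a walk around a spanning tree of $H$, and let $w_i=w(v_i,v_{i+1})$. Take the backbone of Example 1 for these widths. For $i<j$, prescribe

$$d(\alpha_i,\beta_j)^2=\begin{cases}1&\text{if }v_i=v_j,\\1+w(v_i,v_j)^2&\text{if }v_i\text{ and }v_j\text{ are adjacent.}\end{cases}$$

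Finally divide all distances by $2W$. We argue in the original units. There, a tolerance of $2^{-b}$ in the rescaled instance allows errors of at most $12W^22^{-b}<1$ in the squared distances.

(i) Given an embedding $\zeta$, put $\alpha_i=(\zeta(v_i),0)$ and $\beta_i=(\zeta(v_i),1)$.

(ii) The atoms $\alpha_i$ and $\beta_{i+1}$ both have distance $w_i/\sqrt{1+w_i^2}$ from the line through $\beta_i$ and $\alpha_{i+1}$. If they lie on opposite sides, the four atoms form a rectangle. If they lie on the same side, their squared distance is smaller than prescribed by $4w_i^2/(1+w_i^2)\ge2$, which is excluded.

Up to congruence we therefore have $\alpha_i=(\zeta_i,0)$ and $\beta_i=(\zeta_i,1)$ with integers $\zeta_i$. All squared distances are then integers, so the prescribed ones are met exactly. Hence $\zeta(v_i)=\zeta_i$ is well defined and is an embedding. ∎

**Theorem 6.** *Whether a graph with $m$ vertices and positive integer lengths at most $2^{m^{6/7}}$ embeds on the line can be decided exactly in time $2^{O(m\log\log m/\log^{1/8}m)}$.*

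*Proof.* Apply Lemma 8 and Theorem 4 to each component. Here $n\le4m$ and $b=O(m^{6/7})$. ∎

**Theorem 7.** *Consider BRP with $K=2$ and only exact pairs.*

*(i) It is NP-hard for $b=8$, and any $2^{o(n)}$-time algorithm for this case refutes ETH.*

*(ii) If it can be solved in time $2^{o(n)}$ whenever $b=O(n)$, then PARTITION with $m$ numbers of $O(m)$ bits can be solved in time $2^{o(m)}$.*

*Proof.* (i) Given a graph $G$, add a new vertex $o$ and join it to each vertex of $G$ by a path with lengths $1,1$. Replace each edge of $G$ by a path with lengths $1,3$.

With $o$ at zero, the possible positions of a vertex of $G$ are $-2$, $0$ and $2$. The path that replaces an edge allows exactly the differences $\pm2$ and $\pm4$. So the new graph embeds on the line if and only if $G$ is 3-colourable.

Lemma 8 with $W=3$ gives $b=8$ and a number of atoms linear in the number of vertices and edges of $G$. An algorithm for 3-colouring that is subexponential in this number refutes ETH [11].

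(ii) As observed in [7], a cycle whose edge lengths are the given numbers embeds on the line if and only if the numbers can be split into two parts of equal sum. Lemma 8 gives $n=4m-2$ and $b=O(m)$. ∎

We are not aware of a subexponential algorithm for the PARTITION instances in (ii).

## 5 Conclusion

We have studied the reconstruction problem behind the interval ordering problem. In fixed dimension, with any number of exact distances and $O(n\log^{1/4}n)$ distance ranges, it can be solved to $n^{6/7}$ binary digits in subexponential time. The proof reduces it to sparse constraint satisfaction and then applies Theorem 1. The gain is asymptotic, and we do not claim an improvement for proteins of realistic size.

Several questions remain. We do not decide exact feasibility for $K\ge2$, and Lemma 8 shows that doing so in subexponential time for unrestricted data would also settle PARTITION. The range $n^{7/8}\le b=o(n)$ is not covered, and neither is an arbitrary set of quadratically many inexact pairs. Our algorithm also stores tables of subexponential size, and we do not know whether polynomial space suffices.
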